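# Integer Programming in Fixed Dimension with a Constant Number of Basis Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eisenbrand proved that an integer program of binary encoding length $s$, with a fixed number of variables and constraints, can be solved with $O(s)$ arithmetic operations on rationals of size $O(s)$. We give a short proof of this theorem. It calls the LLL and Euclidean algorithms a constant number of times, as black boxes. It needs no decomposition into simplices, no amortized analysis of basis reduction, and no appeal to the flatness theorem.

Combined with Clarkson's sampling method, the proof also gives an expected bound of $O(m+s)$ arithmetic operations in fixed dimension, when the objective and each of the $m$ constraints have size at most $s$.

## 1 Introduction

For $A\in\mathbb Z^{m\times n}$, $b\in\mathbb Z^m$ and $d\in\mathbb Z^n$, we consider the *integer program*

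$$\max\{d^Tx \mid Ax\le b,\ x\in\mathbb Z^n\}. \tag{1}$$

To *solve* it means to return an optimal point or to report that it is infeasible or unbounded. The dimension $n$ is a constant throughout.

Lenstra [10] gave a polynomial-time test for the feasibility of (1). For fixed $m$ and input length $s$, the test takes $O(s)$ arithmetic operations, so a binary search on the objective value finds the optimum with $O(s^2)$ operations. Much later work concerns the dependence on $n$, including the recent algorithms of Reis and Rothvoss [12] and Luo [11]. Our subject is the dependence on $s$, where Eisenbrand [4] removed the factor lost in the binary search.

**Theorem 1 (Eisenbrand).** *Let $n$ and $m$ be fixed. An integer program (1) of binary encoding length $s$ can be solved deterministically with $O(s)$ arithmetic operations on rational numbers of size $O(s)$.*

The only earlier proof for general $n$ that we know is that of [4]; see also the survey [1]. It brings the program into a full-dimensional standard form and covers the polytope by two-layer simplices. Using the flatness theorem, it passes to a parametric lattice width problem, and from there to a parametric shortest vector problem. This last problem is solved by $O(s)$ successive runs of the LLL algorithm, whose total cost is bounded by following the LLL potential from run to run.

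We replace these steps by one induction on the dimension. The argument works for any polytope and performs only a constant number of basis reductions.

For a varying number of constraints, Eisenbrand combined Theorem 1 with Clarkson's algorithm [3] to get an expected bound of $O(m+s\log m)$. Eisenbrand and Laue [5] achieved $O(m+s)$ in the plane. Our proof gives the latter bound, in expectation, in every fixed dimension.

**Theorem 2.** *Let $n$ be fixed. If the objective and each of the $m$ constraints of (1) have size at most $s$, then a Las Vegas algorithm solves (1) with an expected number of $O(m+s)$ arithmetic operations on rational numbers of size $O(s)$.*

**Outline of the method.** We cut the polytope at depths $2,4,8,\dots$ below the optimum of the linear relaxation. This gives an increasing chain of $O(s)$ caps. We look for a cap that contains an integer point, and hence the optimum, but meets only a constant number of the lattice hyperplanes in some direction.

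The search is guided by volume, which is cheap to estimate. Up to some place in the chain the caps have small volume, and one basis reduction finds a direction in which they are flat. From there on they have large volume, and a second reduction finds an integer vector $u$ such that each of them contains a translate of the segment $[0,2u]$. Rounding along $u$ is then easy, so we project the whole chain along $u$ and repeat.

Several ingredients are known. Branching on lattice hyperplanes, and applying basis reduction to a large inscribed simplex, are due to Lenstra [10]. The aim of finding a flat cap that contains the optimum comes from Eisenbrand and Rote [6] and Eisenbrand [4]. Projection along a short lattice vector is a classical way to prove flatness and transference theorems; see Kannan and Lovász [7] and Lagarias, Lenstra and Schnorr [8]. For a chain with one member, our induction is a variant of that argument. What we add is the observation that it can be run on an entire chain, with the volume selecting the two members to be reduced in each dimension.

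### 1.1 Notation and Tools

The *size* of a rational number, vector or matrix is its binary encoding length. The arithmetic operations are addition, subtraction, multiplication, division, comparison and rounding to an integer. For a nonempty polytope $K\subseteq\mathbb R^n$ we write $K-K=\{x-y\mid x,y\in K\}$. The *width* of $K$ along $c$ is

$$w_c(K)=\max\{c^T(x-y)\mid x,y\in K\}.$$

If a polytope is defined by $O(1)$ inequalities of size $O(s)$, its vertices have size $O(s)$. They can be listed with $O(1)$ operations by trying all sets of $n$ inequalities.

We use two classical subroutines. On input of size $O(s)$, each takes $O(s)$ operations on numbers of size $O(s)$.

**(E)** Given $a\in\mathbb Z^n\setminus\{0\}$, find a unimodular matrix $U$ with $Ua=g\,e_n$, where $g$ is a positive integer and $e_n$ is the last unit vector. This takes at most $n-1$ runs of the extended Euclidean algorithm.

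**(L)** Given a nonsingular $M\in\mathbb Q^{n\times n}$, find $z\in\mathbb Z^n\setminus\{0\}$ with

$$\|Mz\|_1\le 2^n\,|\det M|^{1/n}.$$

This takes one run of the LLL algorithm, after clearing denominators. The first vector of the reduced basis has Euclidean length at most $2^{(n-1)/4}|\det M|^{1/n}$; see [9, Propositions 1.6 and 1.26].

## 2 Proof of Theorem 1

We may assume that $P=\{x\in\mathbb R^n\mid Ax\le b\}$ is bounded. Indeed, there is an explicit integer $R=2^{O(s)}$ such that the box $[-R,R]^n$ contains a feasible point of (1) if there is one, and an optimal point if there is one [13, §17.1]. We add the box to the constraints. A feasible program is unbounded exactly when $Ax\le0,\ d^Tx\ge1$ has an integer solution, and a second run of the algorithm decides this.

Section 2.1 reduces bounded integer programs to the following problem, and Section 2.2 solves it.

**Problem 1 (Threshold).** Given nonempty polytopes $K_1\subseteq\dots\subseteq K_N$ in $\mathbb R^n$, find $k\in\{0,\dots,N\}$ and $c\in\mathbb Z^n\setminus\{0\}$ such that

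- **(i)** if $k>0$, then $w_c(K_k)\le4^{n+1}$;
- **(ii)** if $k<N$, then every translate of $K_{k+1}$ contains an integer point.

We call the input an *$s$-chain* if $N=O(s)$ and each $K_j$ is given as the convex hull of $O(1)$ rational points of size $O(s)$.

### 2.1 Reduction to the Threshold Problem

We list the vertices of $P$ and stop if there are none. If $d=0$, every feasible point is optimal, and we replace $d$ by $e_n$. Let $v$ be a vertex maximizing $d^Tx$, and define the caps

$$K_j=\{x\in P\mid d^T(v-x)\le2^j\},\qquad j=1,2,\dots \tag{2}$$

Let $N$ be the least positive integer with $2^N\ge w_d(P)$, so that $K_N=K_{N+1}=P$. Solve the threshold problem for $K_1,\dots,K_N$ and let $(k,c)$ be the answer. If $k=0$, replace $c$ by $d$.

*The cap $K_{k+1}$ contains all optimal solutions.* This is clear if $k=N$. Otherwise $K_{k+1}$ contains an integer point by (ii), and that point is better than every point of $P\setminus K_{k+1}$.

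*The cap $K_{k+1}$ is flat along $c$.* If $k=0$, its width along $c=d$ is at most $2$. If $k>0$, then (2) gives $\frac12(v+K_{k+1})\subseteq K_k$, so by (i)

$$w_c(K_{k+1})\le2\,w_c(K_k)\le2\cdot4^{n+1}.$$

Thus only $O(1)$ hyperplanes $c^Tx=\delta$ with $\delta\in\mathbb Z$ meet $K_{k+1}$, and every optimal solution lies on one of them. Use (E) to find $U$ with $Uc=g\,e_n$. The unimodular substitution $x=U^Ty$ turns $c^Tx=\delta$ into $g\,y_n=\delta$. We discard $\delta$ if $g$ does not divide it. Otherwise, fixing $y_n=\delta/g$ in (1) leaves a bounded integer program in $n-1$ variables with the same number of constraints.

We solve these programs recursively and return the best point found. If there is none, (1) is infeasible. A program without variables is solved by checking its constraints.

**Analysis.** The vertices of $P$ have size $O(s)$, so $N=O(s)$. Each cap is defined by $O(1)$ inequalities of size $O(s)$. Hence the caps form an $s$-chain, which can be written down with $O(s)$ operations. If $c$ has size $O(s)$, then so do $\delta$, $U$ and the new programs. The recursion has depth $n$ and bounded degree. It therefore has $O(1)$ nodes, and all sizes stay $O(s)$. We have proved the following.

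**Lemma 1.** *Suppose that, in every fixed dimension, the threshold problem for $s$-chains can be solved deterministically with $O(s)$ operations on numbers of size $O(s)$. Then Theorem 1 holds.*

### 2.2 Solving the Threshold Problem

#### Small and Large Polytopes

As a substitute for the volume of a nonempty polytope $K\subseteq\mathbb R^n$ we use

$$\Delta(K)=\max\{\,|\det(v_1-v_0,\dots,v_n-v_0)| \;:\; v_0,\dots,v_n\in K\}.$$

This quantity is monotone under inclusion. The determinant is affine in each $v_i$, so the maximum is attained at vertices. For a member of an $s$-chain it can thus be found with $O(1)$ operations. We call $K$ *small* if $\Delta(K)\le2^{n(n+1)}$, and *large* otherwise.

**Lemma 2.** *Let $K\subseteq\mathbb R^n$ be a member of an $s$-chain. With $O(s)$ operations on numbers of size $O(s)$, one can find*

- *(a) a vector $c\in\mathbb Z^n\setminus\{0\}$ with $w_c(K)\le4^{n+1}$, if $K$ is small;*
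- *(b) a vector $u\in\mathbb Z^n\setminus\{0\}$ with $2u\in K-K$, if $K$ is large.*

*Proof.* If $\Delta(K)=0$, then $K$ lies in a hyperplane, and Gaussian elimination gives an integer normal $c$ with $w_c(K)=0$. Otherwise let $M=(v_1-v_0,\dots,v_n-v_0)$ attain $\Delta(K)$.

(a) Apply (L) to $M^T$ to obtain $c$. By Cramer's rule and the maximality of $|\det M|$, every $x\in K$ has the form $v_0+My$ with $\|y\|_\infty\le1$. Therefore

$$w_c(K)\le2\,\|M^Tc\|_1\le2^{n+1}\Delta(K)^{1/n}\le4^{n+1}.$$

(b) Apply (L) to $M^{-1}$ to obtain $u$ with

$$\|M^{-1}u\|_1\le2^n\Delta(K)^{-1/n}\le\tfrac12 .$$

The convex set $K-K$ contains the columns of $M$ and their negatives. It therefore contains $My$ whenever $\|y\|_1\le1$. Take $y=2M^{-1}u$. □

#### The Algorithm

By monotonicity, the small members of a chain precede the large ones.

**Algorithm 1:** Threshold$(K_1,\dots,K_N)$ in dimension $n$

1. Let $i$ be the number of small members of the chain.
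2. If $i>0$, obtain $c$ from Lemma 2(a) for $K_i$. Otherwise set $c=e_n$.
3. If $i=N$ or $n=1$, return $(i,c)$.
4. Obtain $u$ from Lemma 2(b) for $K_{i+1}$. Use (E) to find $U$ with $Uu=g\,e_n$, and let $\Pi$ consist of the first $n-1$ rows of $U$.
5. Compute $(i',c')=$ Threshold$(\frac12\Pi K_1,\dots,\frac12\Pi K_N)$ in dimension $n-1$.
6. If $i\ge i'$, return $(i,c)$. Otherwise return $(i',\Pi^Tc')$.

We prove correctness by induction on $n$. An answer returned in step 3 satisfies (i) by step 2. It also satisfies (ii): either $i=N$, or $n=1$ and $K_{i+1}$ is an interval of length greater than $4$. Now consider an answer returned in step 6, with index $k=\max\{i,i'\}$.

*Condition (i).* If $i\ge i'$, this again follows from step 2. Otherwise $k=i'>0$. The integer vector $\Pi^Tc'$ is nonzero because $\Pi$ has full row rank, and by induction

$$w_{\Pi^Tc'}(K_k)=2\,w_{c'}\bigl(\tfrac12\Pi K_k\bigr)\le2\cdot4^n\le4^{n+1}.$$

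*Condition (ii).* Suppose that $k<N$, and let $K$ be a translate of $K_{k+1}$. Since $k\ge i$, we have $2u\in K-K$. So there is a point $a\in K$ with $a+2u\in K$.

Since $k\ge i'$, the set $\frac12\Pi(a+K)$ contains a translate of $\frac12\Pi K_{i'+1}$. By induction it contains an integer point. In other words, there is a $z\in K$ such that $\Pi y$ is integral for $y=\frac12(a+z)$.

Both $y$ and $y+u=\frac12\bigl((a+2u)+z\bigr)$ lie in $K$, and so does the segment between them. For $t\in[0,1]$, consider

$$U(y+tu)=Uy+t\,g\,e_n .$$

Its first $n-1$ coordinates form the integer vector $\Pi y$. Its last coordinate runs through an interval of length $g\ge1$, and is therefore an integer for some $t$. As $U$ is unimodular, the corresponding point $y+tu\in K$ is integral. This proves (ii).

**Analysis.** Evaluating $\Delta$ in step 1 and projecting the chain in step 5 take $O(1)$ operations per member, so $O(s)$ in total. Steps 2 and 4 take $O(s)$ operations, with at most two calls to (L) and one to (E). The matrix $\Pi$ has size $O(s)$, so the projected chain is again an $s$-chain. There is one recursive call per level, and there are at most $n$ levels. This gives the following lemma.

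**Lemma 3.** *In fixed dimension, Algorithm 1 solves the threshold problem for an $s$-chain with $O(s)$ arithmetic operations on numbers of size $O(s)$.*

Theorem 1 follows from Lemmas 1 and 3. □

## 3 Proof of Theorem 2

Now let $m$ vary, and let $s$ bound the size of $d$ and of each constraint. Drawing a random constraint counts as one operation. The bound $R=2^{O(s)}$ does not depend on $m$ [13, §17.1]. As before, it suffices to optimize over the points of $X=[-R,R]^n\cap\mathbb Z^n$ that satisfy the constraints.

Put $T=2R+1$ and replace $d$ by $T^nd+(1,T,\dots,T^{n-1})$. The new objective has size $O(s)$, is injective on $X$, and preserves all strict comparisons between points of $X$.

We first count the operations of the algorithm of Section 2 on $m$ constraints. The bounds on the number of recursive calls and on the sizes of the numbers do not depend on $m$. The calls to (L) and (E), together with a table of the powers $2^j$, thus still cost $O(s)$.

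We no longer write the chains down. Every member is the image of a cap (2) under a known linear map. Its generating points and its value $\Delta$ can therefore be computed on demand, by brute force, with $m^{O(1)}$ operations. Since $\Delta$ is monotone, bisection finds the index $i$ in step 1 after inspecting $O(\log s)$ members. The total number of operations is

$$O(s+m^C\log s), \tag{3}$$

where $C$ depends only on $n$.

The first stage of Clarkson's algorithm [3] has the following consequence; see also [2, §3.1]. It produces sets of roughly $\sqrt m$ constraints, but a weaker bound is enough here.

**Theorem 3 (Clarkson).** *Let $n$ be fixed, let $X$ be the set of integer points of a box in $\mathbb R^n$, and let $d^Tx$ be injective on $X$. The maximization of $d^Tx$ over $X$ subject to $m$ linear inequalities can be carried out with an expected number of $O(m)$ operations and an expected number of $O(1)$ calls to a solver for the same problem on subsets of $O(m^{2/3})$ of the inequalities.*

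The arithmetic in this reduction consists of testing points of $X$ against constraints, so it involves only numbers of size $O(s)$. We nest the reduction to a constant depth $r$ with $C(2/3)^r\le1/2$, and use (3) at the bottom. The expected number of operations is

$$O(m+s+\sqrt m\,\log s).$$

Since $\sqrt m\,\log s\le m+\log^2s$, this is $O(m+s)$. □
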